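# How much higher derivatives help Newton-like methods: optimal evaluation complexity under majorant conditions in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a smooth operator between real Banach spaces, and let the initial point be joined to a zero by a Newton homotopy path of length at most $\ell$. Suppose that $\|f'(w)^{-1}f^{(k)}(w)\|\le M_k$ in a tube around this path, where $(M_k)$ is log-convex and $M_1=1$. We determine how many evaluations of $(f,f',\dots,f^{(p)})$ a deterministic method needs, in the worst case, to come within $1/(50M_2)$ of the zero, from where Newton's method converges quadratically. In every infinite-dimensional space, and for $\ell\ge 1/M_2$, the answer is, up to absolute constants,
$$1+\frac{\ell}{D_p},\qquad D_p=\sum_{k=1}^{p}\frac{M_k}{M_{k+1}}.$$
Thus higher derivatives beat Newton's method by an unbounded factor exactly when the majorant satisfies the Denjoy–Carleman condition of quasi-analyticity. The gain is bounded under a Kantorovich-type condition and has exact order $\log p$ under Smale's condition. For self-concordant barriers that also satisfy a Smale-type condition, we divide the Nesterov–Nemirovskii upper bound by $\log p$. Only evaluations are counted, not arithmetic operations.

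*Keywords:* Newton-like methods, majorant conditions, path following, oracle complexity, quasi-analytic classes, Smale's condition, self-concordance.

*2020 MSC:* 65J15, 65H20, 65Y20, 26E10, 90C51.

## 1. Introduction

Let $W_1,W_2$ be real Banach spaces, $\Omega\subseteq W_1$ an open set and $f:\Omega\to W_2$ an operator of class $C^\infty$. We seek a solution $\sigma$ of
$$f(w)=0. \tag{1.1}$$
Newton's method $w_{n+1}=w_n-\Gamma_nf(w_n)$, where $\Gamma_n=f'(w_n)^{-1}$, uses one derivative. Many methods use more in the hope of needing fewer steps. The methods of Chebyshev and Halley, for instance, belong to the multiparametric family of Hernández and Romero [10],
$$w_{n+1}=w_n-\Big(I+\tfrac12L_n+\sum_{m\ge2}S_mL_n^m\Big)\Gamma_nf(w_n),\qquad L_n=\Gamma_nf''(w_n)\Gamma_nf(w_n). \tag{1.2}$$
Following Ling and Xu [16], Kumari and Parida [15] study this family under a majorant condition, which they specialize to assumptions of Kantorovich, Smale and Nesterov–Nemirovskii type.

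Results of this kind concern initial points that are already close to a zero. Under Smale's condition, the criterion for the Halley family of every order has the same constant $3-2\sqrt2$ as for Newton's method [23]. Bounds on the attainable order of convergence [7, 24] also concern the final phase, in which Newton's method already needs very few steps. From a distant point one follows a homotopy path, and the known step counts are proportional to a suitably measured length of that path [20, 21]. The question behind (1.2) is therefore the following: *under a given majorant condition, how many steps can higher derivatives save over the whole computation?*

We answer it under the following assumptions.

**I.** $M_1=1$, $M_2<\infty$ and $M_k\in(0,\infty]$. The ratios $a_k=M_k/M_{k+1}$ are nonincreasing, where $a_k=0$ if $M_{k+1}=\infty$.

**II.** There is a continuous curve $z:[0,1]\to\Omega$ of length at most $\ell$, the *Newton path*, with $z(1)=w_0$ and $f(z(t))=tf(w_0)$. We put $\sigma=z(0)$.

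**III.** The tube $U=\bigcup_tB(z(t),a_1/10)$ lies in $\Omega$. For $w\in U$, the operator $f'(w)$ is invertible and
$$\|f'(w)^{-1}f^{(k)}(w)\|\le M_k,\qquad k\ge2. \tag{1.3}$$

For a power series majorant $g$, the choice $M_k=g^{(k)}(0)$ imposes coefficientwise majorization at every point of the tube. Smale's condition is the case $M_k=k!\,\gamma^{k-1}$. A Lipschitz condition on $f''$ corresponds to $M_k=\infty$ for $k\ge4$.

Our main result is that one evaluation of $f$ and its first $p$ derivatives is worth a distance of order
$$D_p=a_1+\dots+a_p \tag{1.4}$$
along the path. A Newton-like method with successively truncated Taylor models attains this rate. In infinite dimension no deterministic method does better, whatever its form, memory or choice of evaluation points. The constants depend neither on $p$, nor on the majorant, nor on the space. Under Smale's condition the distance has order $(\log p)/\gamma$, although the Taylor series is only guaranteed to converge up to distance $1/\gamma$.

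The closest earlier lower bounds are those for higher-order minimization [1, 5] and the theorem of Jang and Ryu [13] that derivatives do not accelerate the computation of fixed points of contractions. Those works assume a Lipschitz $p$-th derivative, so the class of problems changes with $p$. Here the class is fixed while $p$ varies, and it may be quasi-analytic, in which case it contains no cut-off functions. To our knowledge, the dependence on $p$ has not been determined before, even under Smale's condition.

Several ingredients have known origins. The estimate behind our upper bound is a constructive form of the real-variable proofs of the Denjoy–Carleman theorem by Bang [3] and Cohen [6]. Re-expansion with decreasing degree is Henrici's device for analytic continuation [9]; see also [22]. The lower bounds use the resisting oracle of [17] and the idea of a hidden path, as in [11]. The chain operators in Theorems 2.6 and 3.2 have the form used in [13]. Lemma 2.5 adapts the classical construction of smooth functions by repeated convolution [12, §1.3].

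Subsection 1.1 fixes the model of computation. Section 2 states and proves the main result. Section 3 treats the Kantorovich, Smale and Nesterov–Nemirovskii cases.

### 1.1. Notation and auxiliary results

We write $B(w,r)$ for an open ball and $\bar B(w,r)$ for its closure. Derivatives carry the multilinear operator norm. The symbol $\asymp$ means equality up to positive absolute constant factors. Dividing the norm of $W_1$ by a constant divides all lengths and all $a_k$ by that constant, and we use this freely to normalize.

An *evaluation of order $p$* at $w\in\Omega$ returns $f(w),f'(w),\dots,f^{(p)}(w)$. A *method* knows the spaces, $\Omega$, $w_0$, $(M_k)$ and $\ell$. It chooses each evaluation point, and finally its output, as an arbitrary deterministic function of all earlier answers.

Fix $W_1=W_2=W$ and a sequence satisfying I. Let $\mathcal N_p(\ell,\varepsilon)$ be the least $N$ such that some method, using at most $N$ evaluations of order $p$, outputs a point within $\varepsilon$ of $\sigma$ for every problem satisfying II and III.

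**Lemma 1.1.** *Assume I–III with $a_1=1$. If $v$ and $w$ are joined in $U$ by a piecewise $C^1$ curve of length $s$, then*
$$\|f'(w)^{-1}f'(v)-I\|\le e^s-1. \tag{1.5}$$
*If the segment $[v,w]$ lies in $U$ and has length $d$, then*
$$\|w-v-f'(w)^{-1}(f(w)-f(v))\|\le e^d-1-d. \tag{1.6}$$

**Proof.** Let $\omega$ be the curve, starting at $w$, and put $Y=f'(w)^{-1}f'(\omega)$. Then $Y'=Y\,f'(\omega)^{-1}f''(\omega)\omega'$, so $\|Y'\|\le\|Y\|\,\|\omega'\|$. Gronwall's inequality gives (1.5). Integrating (1.5) along the segment gives (1.6). □

Call pairs $(v_i,\lambda_i)\in W\times W^*$ a *unit system* if $\|v_i\|=\|\lambda_i\|=1$ and $\lambda_iv_j=\delta_{ij}$.

**Lemma 1.2.** *Let a unit system of $r$ pairs and points $x_1,\dots,x_j\in W$ be given, with $\dim W>2r+j$. Then the system can be extended by a pair $(v,\lambda)$ with $\lambda x_1=\dots=\lambda x_j=0$.*

**Proof.** The Krein–Krasnosel'skii–Milman lemma [14, Lemma IV.2.3] states that if $E,Z$ are subspaces, $E$ is finite-dimensional and $\dim Z>\dim E$, then some unit vector $v\in Z$ has distance $1$ from $E$. Take for $E$ the span of the $v_i$ and the given points, and for $Z$ the common kernel of the $\lambda_i$. The Hahn–Banach theorem supplies $\lambda$. □

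## 2. Main Result

We first state the theorem, then prove two lemmas for the upper bound and one for the lower bound.

**Theorem 2.1.** *There is an absolute constant $C_0$ such that the following hold for every sequence satisfying I and every $p\ge1$.*

*(i) In arbitrary real Banach spaces, under II and III, method (2.2) below finds a point within $a_1/50$ of $\sigma$ with at most $1+330\,\ell/D_p$ evaluations of order $p$.*

*(ii) Let $\dim W\ge5N+6$ and $\ell\ge C_0(N+1)D_p$. For every method that makes at most $N$ evaluations of order $p$, there is a real analytic $f:W\to W$ satisfying II and III for which the output is at distance at least $D_p$ from $\sigma$.*

*Consequently, if $W$ is infinite-dimensional and $\ell\ge a_1$, then*
$$\mathcal N_p(\ell,a_1/50)\asymp1+\ell/D_p. \tag{2.1}$$

**Remark 2.2.** By (1.6), $n$ Newton steps from the point found in (i) reduce the error to at most $a_1 50^{-2^n}$. So (2.1) measures the cost of reaching a region of quadratic convergence.

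The first lemma carries a Taylor polynomial along a curve. The polynomial of degree $k$ is kept for a distance $a_k/4$. It is then re-expanded at the current point, and its top term is discarded.

**Lemma 2.3.** *Assume I and $a_p>0$. Put $M_0=a_1$, $s_{p+1}=0$ and $s_k=(a_k+\dots+a_p)/4$. Let $\omega:[0,S]\to\Omega$ be a polygonal line parametrized by arc length, with $S\le s_1$.*

*Let $P_p$ be the Taylor polynomial of degree $p$ of $f$ at $\omega(0)$. For $2\le k\le p$ with $s_k\le S$, let $P_{k-1}$ be the Taylor polynomial of degree $k-1$ of $P_k$ at $\omega(s_k)$.*

*Suppose that a bounded linear operator $\Gamma$ satisfies $\|\Gamma f^{(j)}\|\le KM_j$ on $\omega$ for $2\le j\le p+1$. Then, for $1\le k\le p$ and $s\in[s_{k+1},s_k]\cap[0,S]$,*
$$\|\Gamma(f-P_k)^{(j)}(\omega(s))\|\le KM_j\,2^{\,j-k-1},\qquad0\le j\le k+1.$$

**Proof.** We use downward induction on $k$. At $s=s_{k+1}$ and for $j\le k$, the left side is at most $KM_j2^{j-k-2}$. Indeed, it is zero if $k=p$. If $k<p$, then $P_k$ and $P_{k+1}$ have the same derivatives up to order $k$ at this point, and the claim for $k+1$ applies.

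For fixed $k$ we use downward induction on $j$. The case $j=k+1$ is the hypothesis, because $P_k^{(k+1)}=0$. For $j\le k$, integrate the bound for $j+1$ over an arc of length at most $a_k/4$. Since $a_kM_{j+1}\le M_j$, the left side is at most
$$KM_j2^{j-k-2}+\frac{a_k}{4}\,KM_{j+1}2^{j-k}\le KM_j2^{j-k-1}.\qquad\square$$

The second lemma shows that a path-following step tolerates errors of a fixed size.

**Lemma 2.4.** *Assume I–III with $a_1=1$ and $y=f(w_0)\ne0$. Let $0<t\le 1$, $\|w-z(t)\|\le1/50$ and $\Gamma=f'(w)^{-1}$. Suppose that a vector $\tilde f$ and an operator $J$ satisfy*
$$\|\Gamma(\tilde f-f(w))\|\le\tfrac1{100},\qquad\|\Gamma J-I\|\le\tfrac1{100}.$$
*Put*
$$t^+=\max\Big\{0,\;t-\frac1{20\|J^{-1}y\|}\Big\},\qquad w^+=w-J^{-1}(\tilde f-t^+y).$$
*Then $\|w^+-z(t^+)\|\le1/50$, and the segment $[w,w^+]$ lies in $U$ and has length at most $1/10$. If $t^+>0$, the length of $z$ on $[t^+,t]$ is at least $1/22$.*

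**Proof.** By the inverse function theorem, $z$ is $C^1$ and $z'=f'(z)^{-1}y$. Let $\Lambda(u)$ be the length of $z$ on $[t-u,t]$. The ratio $\|\Gamma y\|/\|J^{-1}y\|$ lies in $[0.99,1.01]$, so (1.5) gives
$$0.99\,e^{-0.02-\Lambda}\le\frac{\Lambda'}{\|J^{-1}y\|}\le1.01\,e^{0.02+\Lambda}.$$
Put $\Lambda_0=\Lambda(t-t^+)$. Integration yields $1-e^{-\Lambda_0}\le1.01e^{0.02}/20$, whence $\Lambda_0\le0.06$. If $t^+>0$, it also yields $e^{\Lambda_0}-1\ge0.99e^{-0.02}/20$, whence $\Lambda_0\ge1/22$.

Write $z^+=z(t^+)$, so that $\|w-z^+\|\le0.08$. Since $f(z^+)=t^+y$,
$$\Gamma J(w^+-z^+)=(\Gamma J-I)(w-z^+)+\big[w-z^+-\Gamma(f(w)-f(z^+))\big]+\Gamma(f(w)-\tilde f).$$
By (1.6), $\|w^+-z^+\|\le(0.0008+0.0033+0.01)/0.99<0.02$. Hence $\|w^+-w\|\le0.1$, and both points lie in $B(z^+,0.1)\subseteq U$. □

We can now define the method. Normalize $a_1=1$. If $a_p=0$, replace $p$ by the largest $k$ with $a_k>0$, which does not change $D_p$. Put $y=f(w_0)$ and stop if $y=0$. Otherwise start from $t_0=1$ and iterate
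$$t_{n+1}=\max\Big\{0,\;t_n-\frac1{20\|P'(w_n)^{-1}y\|}\Big\},\qquad w_{n+1}=w_n-P'(w_n)^{-1}\big(P(w_n)-t_{n+1}y\big). \tag{2.2}$$
When $t_{n+1}=0$, output $w_{n+1}$.

The polynomial model $P$ is maintained as follows. Let $\kappa=\lceil D_p\rceil$ if $D_p\ge15$, and $\kappa=1$ otherwise. When $\kappa$ divides $n$, make an evaluation at $w_n$ and let $P$ be the Taylor polynomial of degree $p$. Between evaluations, carry $P$ along the polygonal line through the iterates as in Lemma 2.3. This needs no further information about $f$.

For the lower bound we need a function that vanishes to high order at the origin, rises to nearly $1$ within a distance of order $D_p$, and obeys the majorant in *all* orders. The distribution function of a sum of exponential random variables has these properties.

**Lemma 2.5.** *Let $c_1\ge c_2\ge\dots\ge0$ with $c_1>0$, let $q\ge1$, and put $A=c_1+\dots+c_q$. There is a real entire function $\chi$ with the following properties.*

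*(a) $\chi(x)=O(x^q)$ as $x\to0$.*

*(b) For $x\ge0$ we have $0\le\chi(x)<1$ and $1-\chi(x)\le2e^{-x/(64A)}$. Moreover $\int_0^\infty(1-\chi)\le32A$.*

*(c) For $x\ge-2A$ we have $|\chi(x)|<1$ and*
$$c_1\cdots c_k\,|\chi^{(k)}(x)|\le1-|\chi(x)|,\qquad k\ge1.$$

**Proof.** Put $b=16A/q$ and $b_i=\max\{16c_i,b\}$ for $1\le i\le q$. The $b_i$ are nonincreasing and $\sum b_i\le32A$. Let $Q$ be the $q\times q$ matrix whose nonzero entries are $Q_{ii}=-1/b_i$ and, for $i<q$, $Q_{i,i+1}=1/b_i$. With $\mathbf 1$ the vector of ones, define
$$u(x)=e^{xQ}\mathbf 1,\qquad\chi=1-u_1.$$

Let $X_i$ be independent exponential random variables with means $b_i$. The matrix $Q$ generates the Markov chain that passes through the states $1,\dots,q$ with these holding times and is then killed. Hence
$$u_i(x)=\mathbb P(X_i+\dots+X_q>x),\qquad x\ge0.$$
In particular $0<u_i\le u_1\le1$ on $[0,\infty)$, and $\int_0^\infty u_1=\sum b_i$. Also
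$$\mathbb E\exp\Big(\frac{X_1+\dots+X_q}{64A}\Big)=\prod_i\Big(1-\frac{b_i}{64A}\Big)^{-1}\le2.$$
Markov's inequality completes the proof of (b).

The matrix $R=I+bQ$ is nonnegative and bidiagonal. Its row sums are $1$, except for the last, which is less than $1$. So $(R^n\mathbf 1)_i\in[0,1]$, and this entry equals $1$ for $n\le q-i$. For all real $x$ it follows that
$$1-u_i(x)=e^{-x/b}\sum_{n>q-i}\frac{(x/b)^n}{n!}\big(1-(R^n\mathbf 1)_i\big).$$
Taking $i=1$ gives (a). If $-2A\le x\le0$, then $r=|x|/b\le q/8$. Since $e^{5/8}<2$,
$$|1-u_i(x)|\le e^r\,4^{-(q-i+1)}e^{4r}\le\tfrac12\,4^{i-1}. \tag{2.3}$$

By induction on $k$, the first row of $Q^k$ is supported on the first $k+1$ coordinates and has $\ell^1$-norm at most $\prod_{i=1}^k2/b_{\min(i,q)}$. Since $u^{(k)}=Q^ku$ and $b_{\min(i,q)}\ge16c_i$,
$$c_1\cdots c_k|\chi^{(k)}(x)|\le8^{-k}\max_{i\le\min(k+1,q)}|u_i(x)|.$$
For $x\ge0$ the maximum is $u_1=1-\chi$. For $-2A\le x\le0$, (2.3) shows that it is at most $4^k$ and that $|\chi|\le1/2$. In both cases (c) follows. □

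### 2.1. Proof of Theorem 2.1

**Proof of (i).** Let $a_1=1$ and $D=D_p$. We show by induction that Lemma 2.4 applies at every step of (2.2), with $\tilde f=P(w_n)$ and $J=P'(w_n)$. The preceding steps give $\|w_n-z(t_n)\|\le1/50$, so only the accuracy of the model has to be checked. If an evaluation is made at $w_n$, then $\tilde f$ and $J$ are exact.

Otherwise $D\ge15$. By the preceding steps, the polygonal line from the last evaluation point to $w_n$ lies in $U$ and has length $S\le(\kappa-1)/10\le D/10$. By (1.3) and (1.5), Lemma 2.3 applies with $\Gamma=f'(w_n)^{-1}$ and $K=e^{D/10}$.

Let $P_k$ be the current model. From $s_{k+1}\le D/10$ we get $a_{k+1}+\dots+a_p\le2D/5$. Therefore
$$k\ge a_1+\dots+a_k\ge3D/5.$$
Both errors in Lemma 2.4 are then at most $e^{D/10}2^{-3D/5}$, which is less than $1/100$ for $D\ge15$. This completes the induction.

Every step with $t_{n+1}>0$ covers an arc of $z$ of length at least $1/22$, so there are at most $22\ell$ such steps. The output is within $1/50$ of $\sigma$. The number of evaluations is at most $1+22\ell/\kappa\le1+330\ell/D$. □

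**Proof of (ii).** We build a path that visits a sequence of hidden directions. A direction affects an evaluation only when the evaluation point has a nonzero coordinate in that direction or a nearby one.

Normalize $D_p=1$. Then $M_1\le M_2\le\cdots$, and in this proof we put $M_0=1$. Apply Lemma 2.5 to the sequence $(1,a_1,a_2,\dots)$ with $q=p+1$, so that $A=2$. The resulting $\chi$ vanishes at $0$ together with its first $p$ derivatives, and
$$|\chi^{(j)}|\le M_j(1-|\chi|)\quad\text{on }[-4,\infty),\qquad j\ge1. \tag{2.4}$$

*Step 1: the operator.* For an integer $m\ge2$ put
$$H=3^m(\pi/2)^{2m},\qquad h(s)=H\Big(\frac{\sin\pi s}{\pi s}\Big)^{2m}.$$
Then $0\le h\le H$, $h(s)\ge3^m$ for $|s|\le1/2$, and $h(s)\le3^m(2|s|)^{-2m}$. So if $j$ is an integer and $|s-j|\le1/2$, then
$$\sum_{|k-j|\ge2}h(s-k)\le2\cdot3^m\sum_{i\ge1}(2i+1)^{-2m}\le5\cdot3^{-m}. \tag{2.5}$$
Fix an absolute constant $m$ so large that
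$$6He^{-(3^m-3)/128}+10\cdot3^{-m}\le\tfrac1{12}. \tag{2.6}$$

The function $h$ is the Fourier transform of a compactly supported $C^2$ function. Two integrations by parts bound $(1+s^2)|h^{(i)}(s)|$ by a quantity that grows at most geometrically in $i$. Hence there is an absolute constant $K\ge1$ with
$$\sum_{k\in\mathbb Z}|h^{(i)}(s-k)|\le K^{i+1},\qquad s\in\mathbb R,\ i\ge0. \tag{2.7}$$

Put $T=4K^2$ and $n=2N+1$. Let $(e,\tau),(v_0,\lambda_0),\dots,(v_n,\lambda_n)$ be a unit system, to be chosen in Step 3. Put $\mu_k=\lambda_{k-1}+\lambda_k+\lambda_{k+1}$, where $\lambda_{-1}=\lambda_{n+1}=0$, and $s(x)=\tau x/T$. Define
$$G(x)=\sum_{k=0}^nh(s(x)-k)\,\chi(\mu_kx)\,v_k,\qquad F(x)=x-nTe-G(x). \tag{2.8}$$

*Step 2: its Newton path.* Put $\varphi(s)=Tse+\sum_{k=0}^nh(s-k)v_k$ and
$$V=\{x:\ -\tfrac12\le s(x)\le n+\tfrac12,\ \ \|x-\varphi(s(x))\|\le1\}.$$
Let $x\in V$ and $s=s(x)$, and choose $j\in\{0,\dots,n\}$ with $|s-j|\le1/2$. Since $\|\mu_k\|\le3$, we have $\mu_kx\ge-3$ for all $k$, and $\mu_kx\ge3^m-3$ for $|k-j|\le1$. Lemma 2.5, (2.5) and (2.6) give
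$$\sum_{k=0}^nh(s-k)\big(1-\chi(\mu_kx)\big)\le\tfrac1{12}.$$
With (2.4) and (2.7), this shows that on $V$
$$\|Tse+G(x)-\varphi(s)\|\le\tfrac1{12},\qquad\|G'(x)\|\le\frac{K^2}{T}+\frac3{12}=\frac12. \tag{2.9}$$
In particular $\|F'(x)^{-1}\|\le2$. Put $\theta=32K$. For $r\ge2$ and $x\in V$, Leibniz's rule gives
$$\|F'(x)^{-1}F^{(r)}(x)\|\le2\sum_{i=0}^r\binom ri\frac{K^{i+1}}{T^i}3^{r-i}M_{r-i}\le2K4^rM_r\le\theta^{r-1}M_r. \tag{2.10}$$

Fix $s\in[0,n]$. By (2.9), the map $x\mapsto Tse+G(x)$ is a contraction of the closed convex set $\{x\in V:s(x)=s\}$ into itself. Its fixed point $\zeta(s)$ satisfies
$$\|\zeta(s)-\varphi(s)\|\le\tfrac1{12},\qquad F(\zeta(s))=(s-n)Te.$$
By uniqueness and the inverse function theorem, $\zeta$ is $C^1$ and $\|\zeta'\|\le2T$. Thus $t\mapsto\zeta(n(1-t))$ is the Newton path of $F$ from $\zeta(0)$, and its length is at most $2nT$.

The ball $B(\zeta(s),1/4)$ lies in $V$. Indeed, for $x$ in this ball $|s(x)-s|<1/(4T)$. Since $\|\varphi'\|\le2T$, we get $\|x-\varphi(s(x))\|\le\frac14+\frac1{12}+\frac12<1$.

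Because $h$ vanishes at the nonzero integers, $\zeta(0)=\beta v_0$, where $\beta$ is the unique solution of $\beta=H\chi(\beta)$ in $[H-1,H+1]$. This number does not depend on the unit system. At the other end of the path,
$$\lambda_n\zeta(n)\ge H-\tfrac1{12}\ge1. \tag{2.11}$$

Finally set $f(w)=\theta F\big(\beta v_0+(w-w_0)/\theta\big)$ and $C_0=4T\theta$. The Newton path of $f$ from $w_0$ has length at most $2nT\theta\le C_0(N+1)\le\ell$. By (2.10), condition (1.3) holds within distance $\theta/4\ge a_1/10$ of it. So $f$ satisfies II and III for every choice of the unit system.

*Step 3: the choice of the system.* Fix $(e,\tau)$ and $(v_0,\lambda_0)$ in advance. The change of variables above is then fixed, so the given method becomes a method for $F$. We may assume that it makes exactly $N$ evaluations. Call the evaluation points $x_1,\dots,x_N$ and the output $x_{N+1}$.

When the method has chosen $x_j$, $j\le N$, use Lemma 1.2 to add the pairs with indices $2j-1$ and $2j$, with functionals vanishing at $x_1,\dots,x_j$. Answer with the derivatives of the operator obtained from (2.8) by keeping only the terms $k\le2j-1$. These terms involve only pairs already chosen. After the output is produced, add the pair with index $n$, with $\lambda_n$ vanishing at $x_1,\dots,x_{N+1}$. The assumption $\dim W\ge5N+6$ permits all these choices.

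For $k\ge2j$ we have $\mu_kx_j=0$, so the $k$-th term of $G$ vanishes at $x_j$ together with its first $p$ derivatives. All answers are therefore correct for the final operator $F$. Since $\lambda_nx_{N+1}=0$, (2.11) gives $\|x_{N+1}-\zeta(n)\|\ge1$. The error for $f$ is at least $\theta\ge D_p$. This proves (ii).

To deduce (2.1), let $N=\mathcal N_p(\ell,a_1/50)$. Since $D_p\ge a_1$, part (ii) gives $N+1>\ell/(C_0D_p)$. Also $N\ge1$, because no single output serves both operators $w\mapsto w-w_0\pm a_1v$, where $\|v\|=1$. Hence $(1+2C_0)N\ge1+\ell/D_p$. Part (i) gives the upper bound. □

The operator just constructed may have other zeros, and (1.3) was checked only in a tube. The next theorem shows that in $C[0,1]$ neither feature is needed, and it gives an explicit constant.

**Theorem 2.6.** *Let $W=C[0,1]$, assume I, and let $p\ge1$ and $\ell>0$. For every method making at most $N$ evaluations of order $p$, there is an analytic diffeomorphism $f$ of $W$ that satisfies II and III, with (1.3) valid on a convex open set containing $U$, such that the output $\hat w$ obeys*
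$$\|\hat w-\sigma\|\ge\ell-32ND_p.$$

**Proof.** Take $w_0=0$. Let $\chi$ be given by Lemma 2.5 with $c_k=a_k$ and $q=p$, and put $\psi(\xi)=\int_0^\xi\chi$. Then $\psi$ vanishes at $0$ together with its first $p$ derivatives. For $\xi\ge0$ we have $0\le\psi'\le1$ and $\psi(\xi)\ge\max\{0,\xi-32D_p\}$. Moreover
$$|\psi^{(j)}|\le M_j(1-|\psi'|)\quad\text{on }[-2D_p,\infty),\qquad j\ge2. \tag{2.12}$$

Fix disjoint intervals $I_0,\dots,I_N$ in $[0,1]$. We shall choose a unit system in which $v_k$ and $\lambda_k$ are supported in $I_k$, so that $\|\sum u_kv_k\|=\max|u_k|$. Put
$$f(x)=x-\ell v_0-\sum_{k=1}^N\psi(\lambda_{k-1}x)\,v_k. \tag{2.13}$$
The equation $f(x)=y$ determines $\lambda_0x,\lambda_1x,\dots$ successively, so $f$ is an analytic diffeomorphism. With $\psi^{\circ k}$ the $k$-th iterate of $\psi$, the Newton path is
$$z(t)=\sum_{k=0}^N\psi^{\circ k}\big((1-t)\ell\big)\,v_k,$$
and it has length $\ell$. The convex open set $\{x:\lambda_kx>-2D_p\text{ for all }k\}$ contains $U$.

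Let $x$ lie in this set, let $j\ge2$, and let $h_1,\dots,h_j$ be unit vectors. Then $f'(x)^{-1}f^{(j)}(x)[h_1,\dots,h_j]=\sum u_kv_k$, where $u_0=0$ and
$$u_k=\psi'(\lambda_{k-1}x)\,u_{k-1}-\psi^{(j)}(\lambda_{k-1}x)\prod_{i=1}^j\lambda_{k-1}h_i.$$
By (2.12) and induction, $|u_k|\le M_j$. This proves (1.3).

Let $x_1,\dots,x_N$ be the evaluation points and $x_{N+1}=\hat w$. Once $x_j$ is known, choose for $\lambda_{j-1}$ a combination of $N+2$ point evaluations in the interior of $I_{j-1}$ that has norm one and vanishes at $x_1,\dots,x_j$. Choose a continuous $v_{j-1}$ of norm one, supported in $I_{j-1}$, with $\lambda_{j-1}v_{j-1}=1$.

The terms $k\ge j$ of (2.13) do not affect the evaluation at $x_j$, so the answer depends only on pairs already chosen. At the end $\lambda_N\hat w=0$, whereas $\lambda_N\sigma=\psi^{\circ N}(\ell)\ge\ell-32ND_p$. □

**Corollary 2.7.** *Let $W$ be infinite-dimensional and assume I. Then*
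$$\sup_{\ell\ge a_1}\frac{\mathcal N_1(\ell,a_1/50)}{\mathcal N_p(\ell,a_1/50)}\asymp\frac{D_p}{D_1}.$$
*In particular, the gain from higher derivatives is unbounded as $p\to\infty$ if and only if $\sum_kM_k/M_{k+1}=\infty$.*

**Proof.** By (2.1) the quotient has order $(1+\ell/D_1)/(1+\ell/D_p)$, whose supremum is $D_p/D_1$. □

For $p=1$, method (2.2) is ordinary Newton path following. The divergence of $\sum M_k/M_{k+1}$ is the Denjoy–Carleman criterion for quasi-analyticity [12, §1.3].

## 3. Special cases with examples

We now turn to the three types of assumption considered in [15].

### 3.1. Complexity under a Lipschitz condition

Here only the second and third derivatives are controlled:
$$\|f'(w)^{-1}f''(w)\|\le\varrho,\qquad\|f'(w)^{-1}f'''(w)\|\le\mu.$$
Assumption I requires $\mu\ge\varrho^2$.

**Theorem 3.1.** *Let $M_2=\varrho$, $M_3=\mu\ge\varrho^2$ and $M_k=\infty$ for $k\ge4$. If $W$ is infinite-dimensional and $\varrho\ell\ge1$, then for every $p\ge1$*
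$$\mathcal N_p\big(\ell,1/(50\varrho)\big)\asymp\varrho\ell.$$
*In $C[0,1]$ at least $(\varrho\ell-1)/64$ evaluations are needed.*

**Proof.** We have $1/\varrho\le D_p\le1/\varrho+\varrho/\mu\le2/\varrho$. Apply Theorems 2.1 and 2.6. □

On this class, no choice of the parameters in (1.2) improves on Newton path following by more than a constant factor in the worst case. This remains true if the family is combined with any deterministic damping or continuation strategy.

### 3.2. Complexity under Smale's condition

Smale's invariant is
$$\gamma(f,w)=\sup_{k\ge2}\Big\|\frac{f'(w)^{-1}f^{(k)}(w)}{k!}\Big\|^{1/(k-1)}.$$
The bound $\gamma(f,w)\le\gamma$ on $U$ is (1.3) with $M_k=k!\,\gamma^{k-1}$. In this case we determine the dependence on the accuracy as well.

**Theorem 3.2.** *Let $W$ be infinite-dimensional, $M_k=k!\,\gamma^{k-1}$, $\gamma\ell\ge1$ and $0<\gamma\varepsilon\le1/100$. Then for every $p\ge1$*
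$$\mathcal N_p(\ell,\varepsilon)\asymp1+\frac{\gamma\ell+\log\log\frac1{\gamma\varepsilon}}{\log(p+1)}.$$
*The upper bound holds in all real Banach spaces.*

**Proof.** Normalize $\gamma=1$. Then $a_k=1/(k+1)$ and
$$\tfrac12\log(p+1)\le D_p\le\log(p+1).$$
Theorem 2.1 settles the case $\varepsilon=1/100$. It remains to treat the term in $\varepsilon$.

*Upper bound.* Let $d=\|w-\sigma\|\le1/100$, let $\Gamma=f'(w)^{-1}$, and let $P$ be the Taylor polynomial of degree $p$ at $w$. On $\bar B(w,1/10)$,
$$\|I-\Gamma P'\|\le\sum_{k\ge2}k\,10^{1-k}<\tfrac14.$$
Taylor's formula and Lemma 1.1, rescaled to $a_1=1/2$, give $\|\Gamma P(\sigma)\|\le e^{2d}d^{p+1}$. So $x\mapsto x-\Gamma P(x)$ is a contraction of this ball into itself. Its fixed point is at distance $d^+\le\frac43e^{2d}d^{p+1}$ from $\sigma$, and hence $2d^+\le(2d)^{p+1}$. Therefore $\lceil\log\log(1/\varepsilon)/\log(p+1)\rceil$ further evaluations suffice.

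*Lower bound.* Let $N=\mathcal N_p(\ell,\varepsilon)\ge1$ and $w_0=0$. For a unit system consider
$$f(x)=x-\tfrac14v_0-G(x),\qquad G(x)=\sum_{k=1}^N2^{-k-1}\big(\lambda_{k-1}x/2\big)^{p+1}v_k.$$
Cauchy's estimates for the scalar function $(\xi/2)^{p+1}$ give $\|G^{(j)}\|\le j!/2$ on $\bar B(0,1)$ for all $j\ge1$. So (1.3) holds on this ball. By the contraction principle the Newton path exists in $\bar B(0,1/2)$, and its length is at most $1/2$. Thus II and III hold.

Choose $(v_{j-1},\lambda_{j-1})$ after $x_j$, with $\lambda_{j-1}$ vanishing at $x_1,\dots,x_j$, using Lemma 1.2. As in the proof of Theorem 2.6, the answers are consistent and the error is at least $\lambda_N\sigma$.

The numbers $u_k=-\log_2(\lambda_k\sigma)$ satisfy $u_0=2$ and $u_k=(p+1)(u_{k-1}+1)+k+1$. Hence
$$\frac{u_N}{(p+1)^N}\le2+\sum_{k\ge1}\big(2^{1-k}+(k+1)2^{-k}\big)=7.$$
It follows that $\log_2(1/\varepsilon)\le7(p+1)^N$, and so $\log\log(1/\varepsilon)\le4N\log(p+1)$. □

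The factor $\log(p+1)$ is familiar from local theory, where it is the logarithm of the best order of convergence; compare [24]. Theorem 3.2 shows that the same factor governs the global phase.

**Example 3.3.** Let $M_k=(k!)^\alpha\gamma^{k-1}$ with $\alpha\ge0$, so that $a_k=(k+1)^{-\alpha}/\gamma$. With constants depending on $\alpha$, the gain in Corollary 2.7 is as follows.

| Majorant | Gain from $p$ derivatives |
|---|---|
| $0\le\alpha<1$ (entire) | $p^{1-\alpha}$ |
| $\alpha=1$ (Smale) | $\log(p+1)$ |
| $\alpha>1$ (Gevrey) | bounded |

The case $\alpha=0$ occurs for the integral operator of [15, Example 3.3],
$$f(w)(s)=w(s)-s+\frac s2\int_0^1\cos w(t)\,dt.$$
Here $\|f'-I\|\le1/2$ and $\|f^{(k)}\|\le1/2$ for $k\ge2$, so (1.3) holds on all of $C[0,1]$ with $M_k=1$.

### 3.3. Complexity under the Nesterov–Nemirovskii condition

Let $F$ be a $C^\infty$ self-concordant barrier with parameter $\nu\ge1$ on a bounded open convex set $\Omega\subset\mathbb R^n$. Write $\|h\|_w=F''(w)[h,h]^{1/2}$, with dual norm $\|\cdot\|_w^*$. We minimize a linear functional $c$ on $\Omega$ by following the zeros of $tc+F'$. Put $\delta(w,t)=\|tc+F'(w)\|_w^*$.

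We use three standard facts [18, §§4.1–4.2].

1. For all $w\in\Omega$, $\|F'(w)\|_w^*\le\sqrt\nu$.
2. If $r=\|h\|_w<1$, then $w+h\in\Omega$ and $(1-r)\|\cdot\|_w\le\|\cdot\|_{w+h}\le(1-r)^{-1}\|\cdot\|_w$. By integration, $\|F'(w+h)-F'(w)-F''(w)h\|_w^*\le r^2/(1-r)$.
3. If $\delta(w,t)\le1/25$, then $c(w)-\inf_\Omega c\le2\nu/t$.

Self-concordance controls only the third derivative. We assume in addition the Smale-type condition
$$|F^{(k)}(w)[h,\dots,h]|\le(k-1)!\,\|h\|_w^k,\qquad w\in\Omega,\ k\ge3. \tag{3.1}$$
The next theorem divides the bound of Nesterov and Nemirovskii [19] by $\log p$.

**Theorem 3.4.** *Assume (3.1). Let $\delta(w_0,t_0)\le1/25$ with $t_0>0$, let $0<\varepsilon<2\nu/t_0$, and let $p\ge2$. A point $w\in\Omega$ with $c(w)-\inf_\Omega c\le\varepsilon$ can be found with*
$$O\Big(1+\frac{\sqrt\nu}{\log p}\,\log\frac{2\nu}{t_0\varepsilon}\Big)$$
*evaluations of order $p$ of $F$. The implied constant is absolute.*

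**Proof.** Suppose that $\delta(w,t)\le1/25$ and that we have approximations $\tilde g$ of $F'(w)$ and $J$ of $F''(w)$ with errors at most $1/100$ in the norms at $w$. Put
$$t^+=t\Big(1+\frac1{25\sqrt\nu}\Big),\qquad h=-J^{-1}(t^+c+\tilde g).$$
Fact 1 gives $\delta(w,t^+)\le0.0816$, so $\|h\|_w\le0.0916/0.99<0.1$. Also $\|t^+c+F'(w)+F''(w)h\|_w^*\le0.011$. By fact 2,
$$\delta(w+h,t^+)\le(0.011+0.012)/0.9<1/25.$$
By fact 3, $O(1+\sqrt\nu\log(2\nu/(t_0\varepsilon)))$ such steps suffice. We show that one evaluation serves for at least $\max\{1,\lfloor\log_2p\rfloor-2\}$ consecutive steps.

On a Euclidean space, a symmetric multilinear form has the same norm as its restriction to the diagonal [2]. So $\|F^{(j)}(w)\|_w\le(j-1)!$ for $j\ge2$. For $q\ge2$, call a polynomial $P$ of degree at most $q$ a *$q$-model at $w$* if
$$\|(F-P)^{(j)}(w)\|_w\le j!\,4^{\,j-q},\qquad j\ge0.$$
For $j>q$ this is automatic. In particular the Taylor polynomial of degree $q$ is a $q$-model. If $q\ge8$, any $q$-model supplies admissible $\tilde g$ and $J$.

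Let $P$ be a $q$-model at $w$, with $q\ge4$ even, and let $\|h\|_w\le1/10$. On the segment $[w,w+h]$, fact 2 gives $\|F^{(k)}\|_w\le(k-1)!(10/9)^k$ for $k\ge2$. So the Taylor series of each $F^{(j)}$ at $w$ converges to $F^{(j)}(w+h)$. Summing the series for $F-P$ and changing the norm, we obtain
$$\|(F-P)^{(j)}(w+h)\|_{w+h}\le j!\,4^{j-q}\Big(\frac53\Big)^{j+1}\Big(\frac{10}9\Big)^j\le j!\,4^{j-q}\,2^{j+1}.$$
For $j\le q/2$ this is at most $j!\,4^{j-q/2}$. Hence the Taylor polynomial of degree $q/2$ of $P$ at $w+h$ is a $(q/2)$-model at $w+h$.

If $p\ge8$, start with $q=2^{\lfloor\log_2p\rfloor}$, halve the degree after each step, and evaluate again after the step that uses $q=8$. If $p<8$, evaluate at every step. □

**Example 3.5.** The logarithmic barriers of linear and semidefinite programming, and more generally the hyperbolic barriers [8], satisfy (3.1). On any line they have the form
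$$F(w+sh)=F(w)-\sum_i\log(1+s\rho_i)$$
with real $\rho_i$. Therefore $\|h\|_w^2=\sum\rho_i^2$ and
$$|F^{(k)}(w)[h,\dots,h]|=(k-1)!\,\Big|\sum_i\rho_i^k\Big|\le(k-1)!\,\|h\|_w^k.$$

## 4. Conclusion

Under a log-convex majorant condition in a tube around the Newton path, an evaluation of $p$ derivatives is worth a distance of order $\sum_{k\le p}M_k/M_{k+1}$. Method (2.2) attains this rate, and in infinite dimension no deterministic method improves on it. Quasi-analyticity of the majorant therefore decides whether higher derivatives give an unbounded gain far from the zero.

These statements concern the number of evaluations. Method (2.2) still solves a linear equation at each inner step, and we claim no saving in arithmetic. Our lower bounds need a dimension that grows with the number of evaluations, and they do not cover randomized methods. Theorem 3.4 is an upper bound only.

## References

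[1] Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program. 178 (2019) 327–360.

[2] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math. 7 (1938) 36–44.

[3] T. Bang, *The theory of metric spaces applied to infinitely differentiable functions*, Math. Scand. 1 (1953) 137–152.

[4] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation*, Springer, New York, 1998 (background on Smale's invariant, Chapter 8).

[5] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020) 71–120.

[6] P. J. Cohen, *A simple proof of the Denjoy–Carleman theorem*, Amer. Math. Monthly 75 (1968) 26–31.

[7] M. J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660 (2026).

[8] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res. 22 (1997) 350–377.

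[9] P. Henrici, *An algorithm for analytic continuation*, SIAM J. Numer. Anal. 3 (1966) 67–78.

[10] M. A. Hernández and N. Romero, *On a characterization of some Newton-like methods of R-order at least three*, J. Comput. Appl. Math. 183 (2005) 53–66.

[11] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989) 379–416.

[12] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, 1983.

[13] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947 (2026).

[14] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[15] C. Kumari and P. K. Parida, *Convergence theorems of a new multiparametric family of Newton-like method in Banach space*, Int. J. Nonlinear Anal. Appl. 12 (2021), No. 2, 335–362.

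[16] Y. Ling and X. Xu, *On the semilocal convergence behavior for Halley's method*, Comput. Optim. Appl. 58 (2014) 597–618.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[18] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[19] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[20] M. Shub, *Complexity of Bezout's theorem VI: Geodesics in the condition (number) metric*, Found. Comput. Math. 9 (2009) 171–178.

[21] M. Shub and S. Smale, *Complexity of Bézout's theorem I: Geometric aspects*, J. Amer. Math. Soc. 6 (1993) 459–501.

[22] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, BIT 60 (2020) 901–915.

[23] X. Wang, *Convergence on the iteration of Halley family in weak conditions*, Chinese Sci. Bull. 42 (1997) 552–555.

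[24] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal. 11 (1974) 934–949.
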